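# The smallest efficiency loss when estimating volatility in high frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinet and Potiron (2018) proved that the efficiency loss of the quasi-maximum likelihood estimator (QMLE) computed on $B$ blocks vanishes when first the sample size $n$ and then $B$ tend to infinity. This paper determines how fast the loss can vanish in $n$. We construct a recursive realized kernel (RK) that attains the efficiency bound without any smoothness of the volatility. When the volatility is an Itô semimartingale, its loss is of order $n^{-1/4}$. We prove that no estimator improves on this rate, and we find the exact minimax constant for continuous volatility. With sampling step $\Delta$, noise variance $a^2$, volatility at least $\underline\sigma$ and volatility of volatility at most $\Gamma$, the smallest worst-case loss is asymptotically $\sqrt{2a}\,\Gamma\underline\sigma^{-3/2}\Delta^{1/4}$. The recursive RK attains it.

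**Keywords**: high frequency data; integrated volatility; market microstructure noise; realized kernels; second-order efficiency; van Trees inequality

## 1 Introduction

Intraday prices make it possible to measure the integrated volatility $IV=\int_0^T\sigma_t^2dt$ of an asset over a single day. When $n$ prices are observed with microstructure noise, the best rate of convergence is $n^{1/4}$ (Gloter and Jacod, 2001). It is reached by the multi-scale estimator (Zhang, 2006), the RK (Barndorff-Nielsen et al., 2008), pre-averaging (Jacod et al., 2009) and the QMLE (Xiu, 2010).

These estimators differ in their asymptotic variance (AVAR). For Gaussian noise of variance $a^2$ and deterministic volatility, Reiß (2011) established the efficiency bound
$$AVAR^{(Bound)}=8aT^{1/2}\int_0^T\sigma_t^3dt;$$
see also Bibinger et al. (2014). Local methods approach it under stochastic volatility. Jacod and Mykland (2015) come within about 7%. Clinet and Potiron (2018) prove central limit theorems (CLTs) for the RK and the QMLE on a fixed number $B$ of blocks, and show that the relative excess of the AVAR over the bound, which they call the *loss*, tends to its parametric value as $B\to\infty$. The spectral estimator of Altmeyer and Bibinger (2015) attains the bound, under smoothness conditions on volatility and drift and with eight noise moments.

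All these results are of first order. They do not say how large the loss is for a given $n$, or which efficient estimator is best. To our knowledge, neither the optimal rate of the loss nor its constant was known. We find both. For a class $\mathcal P$ of stochastic volatility models with leverage, we show that
$$\inf_{\hat\psi}\ \sup_{P\in\mathcal P}\ \frac{n^{1/2}E(\hat\psi-IV)^2}{E[AVAR^{(Bound)}]}=1+\big(\sqrt{2a}\,\Gamma\underline\sigma^{-3/2}+o(1)\big)\Delta^{1/4},\qquad \Delta=T/n,$$
in the sense made precise in Theorem 3. The infimum is over all estimators.

The optimal estimator uses about $n^{1/3}$ blocks. It does not restart at block boundaries, and its bandwidth on each block is computed from earlier blocks, discounted at a speed $\theta$. As an example, take $a=T=\underline\sigma=\Gamma=1$. Every $\theta>0$ gives the same efficient CLT. The worst-case loss, however, is about $(\theta+1/(2\theta))n^{-1/4}$. This equals $5.1\,n^{-1/4}$ for $\theta=5$ and $\sqrt2\,n^{-1/4}$ for $\theta=1/\sqrt2$, and the latter cannot be improved by any method.

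Our approach is related to the theory of second-order efficiency of Golubev and Härdle (2000), Dalalyan, Golubev and Tsybakov (2006) and Castillo (2007). They found, in regression and white noise models, that the second-order term is a nonparametric estimation risk. Here the target is random and the volatility may react to the data, which changes the constant. The lower bound builds on the van Trees inequality (Gill and Levit, 1995) and its weighted versions (Bobrovsky, Mayer-Wolf and Zakai, 1987; Weinstein and Weiss, 1988). The optimality of exponential weights for tracking volatility goes back to Foster and Nelson (1996). Potiron and Mykland (2020) let the number of QMLE blocks grow, but with vanishing noise.

Section 2 expresses the loss as a tracking error. Section 3 gives the model, the estimator and its asymptotic theory. Section 4 gives the minimax theorem, and Section 5 concludes. The proofs are in the Appendix.

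## 2 Limitations of the first-order approach

For $s,\sigma>0$, define
$$V(s,\sigma)=\frac{5\sigma^4}{s}+2\sigma^2s+s^3=8\sigma^3+(s^2-\sigma^2)^2\,\Phi(s,\sigma),\qquad \Phi(s,\sigma)=\frac1s\Big(1+\frac{4\sigma^2}{(s+\sigma)^2}\Big).\tag{2.1}$$
Note that $\Phi(s,\sigma)\le5/s$ and $\Phi(\sigma,\sigma)=2/\sigma$.

The AVAR of the local QMLE of Clinet and Potiron can be rewritten as $aT^{1/2}\int_0^TV(s(t),\sigma_t)dt$, where $s(t)^2$ is the average of $\sigma^2$ over the block containing $t$. By (2.1), its loss is a weighted squared distance between $\sigma^2$ and its block averages. It is positive for fixed $B$ unless $\sigma$ is constant on each block.

This formula suggests that more blocks are always better, because it treats the block averages as known. With $n$ observations they must be estimated. To account for that cost, we define the loss of an estimator $\hat\psi$ in a model $P$ at sample size $n$ by
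$$\mathcal L_n(\hat\psi,P)=\frac{n^{1/2}E(\hat\psi-IV)^2}{E[AVAR^{(Bound)}]}-1=\frac{E(\hat\psi-IV)^2}{8a\Delta^{1/2}E\int_0^T\sigma_t^3dt}-1.$$

## 3 Recursive local estimation

### 3.1 Model for the observations

On a filtered space with a Brownian motion $W$, we observe
$$Z_i=X_{t_i}+\epsilon_i,\qquad t_i=i\Delta,\quad 0\le i\le n,\qquad dX_t=b_tdt+\sigma_tdW_t.$$
The $\epsilon_i$ are i.i.d. with mean zero, variance $a^2>0$ and finite fourth moment. The CLT needs only the following.

**Assumption (A).** The processes $b$ and $\sigma>0$ are progressively measurable, and $b$, $\sigma$ and $1/\sigma$ are locally bounded. The noise is independent of $\mathcal F_T$.

Statements about mean squared errors need global bounds. Fix $T,a,\underline\sigma,\Gamma>0$ and write $\|\cdot\|_p$ for the $L^p$ norm. Let $\mathcal P_n(K)$ be the class of models satisfying three conditions.

1. We have $b=0$ and $E\epsilon_i^4\le K$. Each $\epsilon_i$ is $\mathcal F_{t_i}$-measurable and, for $i\ge1$, independent of $\mathcal F_{t_i-}$.
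2. We have $\underline\sigma\le\sigma\le K$ and $d\sigma_t=\tilde b_tdt+dN_t$. Here $\|\tilde b_t\|_2\le K$, and $N$ is a square integrable martingale with $d\langle N\rangle_t=\gamma_t^2dt$ and $0\le\gamma_t\le\Gamma$.
3. We have $d\langle N,W\rangle_t=\tilde\sigma_tdt$ with $\|\tilde\sigma_t-\tilde\sigma_{t'}\|_2\le K|t-t'|^{1/2}$.

This allows leverage and volatility jumps. It covers noise independent of all other quantities, and it also lets the volatility respond to past observed prices.

We write $\mathcal P_n^c(K)$ for the subclass where $\sigma$ is continuous. We write $\mathcal P_n^0(K)\subset\mathcal P_n^c(K)$ for the subclass where, in addition, $X_0$, $\sigma$, $W$ and the noise are mutually independent.

### 3.2 Recursive RK definition

Let $B=\lfloor n^{1/3}\rfloor$, $L=\lfloor(n-\sqrt n)/B\rfloor$ and $n_0=n-BL$, so that $n_0\sim\sqrt n$. Put $n_j=n_0+jL$, $T_j=n_j\Delta$ and $\Delta_B=L\Delta$. Block $j$ is $I_j=\{n_{j-1}+1,\dots,n_j\}$, for $1\le j\le B$. The first observations give the starting values
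$$m_{n_0}=\mu_{n_0}=\frac1{n_0}\sum_{i=1}^{n_0}Z_i,\qquad \hat a^2=\frac1{2n_0}\sum_{i=1}^{n_0}(Z_i-Z_{i-1})^2,\qquad \hat c_0=1.$$

Fix $\theta>0$, and let $[x]$ be the projection of $x$ on $[1/\log n,\log n]$. On block $j$ we use the gain $g_i=\lambda_j\Delta^{1/2}$, where $\lambda_j^2=[\hat c_{j-1}]/[\hat a^2]$. We smooth the prices twice,
$$m_i=m_{i-1}+g_i(Z_i-m_{i-1}),\qquad \mu_i=\mu_{i-1}+g_i(m_{i-1}-\mu_{i-1}),\tag{3.1}$$
and compare two successive forecasts of $Z_i$:
$$q_i=(Z_i-\mu_{i-1})^2-(Z_i-\mu_i)^2,\qquad Q_j=\sum_{i\in I_j}q_i.\tag{3.2}$$
At the end of the block we update the spot variance by
$$\hat c_j=(1-\omega_j)\hat c_{j-1}+\omega_jQ_j/\Delta_B,\qquad \omega_j=\max(1/j,\omega),\qquad\omega=\theta\Delta_B\Delta^{-1/4}.\tag{3.3}$$
The recursive RK is
$$\widehat{IV}_\theta=\sum_{j=1}^BQ_j+\tfrac32\hat a^2g_n.$$

It takes $O(n)$ operations. With a constant gain $g$ it is, up to end effects, a flat-top RK with weights $(1+lg)(1-g)^l$. These correspond to the kernel $(1+x)e^{-x}$, which Barndorff-Nielsen et al. (2008) found to be optimal for constant volatility and which Xiu (2010) related to the QMLE.

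### 3.3 Asymptotic theory

The first result replaces the iterated limit of Clinet and Potiron by a single limit, and removes all smoothness conditions.

**Theorem 1** (CLT for the recursive RK). *Under (A), for every $\theta>0$, $\mathcal F_T$-stably in law,*
$$n^{1/4}(\widehat{IV}_\theta-IV)\to\mathcal{MN}\big(0,AVAR^{(Bound)}\big).$$
*Moreover, $\widehat{AVAR}=8\hat a^4T^{1/2}\Delta_B\sum_j\lambda_j^3$ is consistent, so that $n^{1/4}(\widehat{IV}_\theta-IV)/\widehat{AVAR}^{1/2}\to\mathcal N(0,1)$ in law.*

The second result gives the size of the loss.

**Theorem 2** (Loss of the recursive RK). *Fix $K$ and $\theta$.*

*(a) We have $\sup_{P\in\mathcal P_n(K)}|\mathcal L_n(\widehat{IV}_\theta,P)|=O(n^{-1/4})$.*

*(b) Uniformly over $\mathcal P_n^c(K)$,*
$$E(\widehat{IV}_\theta-IV)^2=8a\Delta^{1/2}E\int_0^T\sigma_t^3dt+\Delta^{3/4}E\int_0^T\Big(8a^2\theta\sigma_t^2+\frac{4a\sigma_t\gamma_t^2}{\theta}\Big)dt+o(\Delta^{3/4}).$$

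The term in $\theta$ comes from the sampling error of $\hat c_j$. The term in $1/\theta$ comes from the movement of the volatility.

## 4 Can another estimator have a smaller loss?

Define
$$C_*=\frac{\sqrt{2a}\,\Gamma}{\underline\sigma^{3/2}},\qquad\theta_*=\frac{\Gamma}{\sqrt{2a\underline\sigma}},\qquad\mathcal L_n^*(\mathcal P)=\inf_{\hat\psi}\sup_{P\in\mathcal P}\mathcal L_n(\hat\psi,P).$$
The infimum is over all measurable functions of $Z_0,\dots,Z_n$. They may depend on the constants defining the class.

**Theorem 3** (Exact minimax loss).

*(a) For every $K$,*
$$\limsup_{n\to\infty}\ \Delta^{-1/4}\sup_{P\in\mathcal P_n^c(K)}\mathcal L_n(\widehat{IV}_{\theta_*},P)\le C_*.$$

*(b) This constant is the best possible:*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\ \Delta^{-1/4}\mathcal L_n^*(\mathcal P_n^c(K))=C_*.$$

*(c) The rate is the best possible even for exogenous volatility:*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\ \Delta^{-1/4}\mathcal L_n^*(\mathcal P_n^0(K))\ge C_*/2.$$

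*Parts (b) and (c) remain true if the noise is known to be Gaussian.*

**Remark 1.** The lower bounds apply to the local RK, the local QMLE and the spectral estimator, with any number of blocks and any bias correction. The models used for (c) satisfy the assumptions of Section 3.1 of Clinet and Potiron (2018). So $n^{-1/4}$ is also the optimal rate when the noise is required to be independent of everything else. In that case we determine the constant only up to a factor of two.

**Remark 2.** The quantity $\underline\sigma^2C_*\Delta^{1/4}$ is the stationary mean squared error of the Kalman–Bucy filter for a Brownian signal with variance rate $\Gamma^2$, observed in white noise of intensity $2a\underline\sigma\Delta^{1/2}$. The two-sided smoother has half this error. One might therefore hope to halve the loss by choosing each bandwidth from both past and future data. Part (b) shows that this is impossible once the volatility can react to observed prices.

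## 5 Conclusion

We have shown that the efficiency loss in estimating integrated volatility can be made of order $n^{-1/4}$, and no smaller in the minimax sense. A recursive RK attains the exact minimax constant, and it remains efficient to first order when the volatility has no smoothness.

The results concern regular sampling and continuous prices, and the risk expansion assumes that the price has no drift. The optimal $\theta_*$ depends on $(a,\underline\sigma,\Gamma)$, although the optimal rate holds for every $\theta$. We have not studied finite sample performance.

## 6 Appendix: proofs

### 6.1 Simplification of the problem

For Theorem 1, localization and Girsanov's theorem (Mykland and Zhang, 2009, Section 2.2) allow us to assume $b=0$ and $\underline\sigma\le\sigma\le K$. We also add $\epsilon_i$ to the filtration at time $t_i$. Thus Condition 1 and the bounds on $\sigma$ hold throughout.

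Put $\delta=\Delta^{1/2}$ and take $n$ large. Then
$$n\asymp\delta^{-2},\qquad n_0\asymp\delta^{-1},\qquad L\asymp\delta^{-4/3},\qquad\Delta_B\asymp B^{-1}\asymp\delta^{2/3},\qquad\omega\asymp\delta^{1/6}.$$
We use the following conventions. All estimates are uniform in the indices and, where relevant, in the model.

- $x\lesssim y$ means $x\le C(\log n)^Cy$. A bound written with $\le C$ contains no logarithm.
- $O_{L^p}(y)$ is a variable with $L^p$ norm $\lesssim y$.
- $\nabla y_i=y_i-y_{i-1}$, and $Y^{(j)}$ is the increment of a process $Y$ over block $j$.
- $E_i$ is the conditional expectation at time $t_i$, and $E_{(j)}=E_{n_{j-1}}$.
- $c_t=\sigma_t^2$, $x_i=X_{t_i}-X_{t_{i-1}}$ and $v_i=\int_{t_{i-1}}^{t_i}c_tdt$.

**Lemma 1.** *Let $y_i=(1-\alpha_i)y_{i-1}+\xi_i+r_i$, where $\alpha_i\in[\alpha,1]$ is predictable, $\alpha>0$, and the $\xi_i$ are martingale differences. For $p\ge2$,*
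$$\|y_i\|_p\le(1-\alpha)^i\|y_0\|_p+(p/\alpha)^{1/2}\max_l\|\xi_l\|_p+\alpha^{-1}\max_l\|r_l\|_p.$$

*Proof.* By linearity we treat the three inputs separately. The first and last follow from the triangle inequality. For the second, iterate the inequality $\|U+U'\|_p^2\le\|U\|_p^2+(p-1)\|U'\|_p^2$, which holds when $E[U'|U]=0$ (Rio, 2009). ∎

If $\alpha\ge\delta/\log n$, an initial value with polynomially bounded norm contributes less than any power of $\delta$ after $L/3$ steps. We call such terms *negligible*.

### 6.2 Estimates for the filters

Let $w_i=X_{t_i}-\mu_i$, $u_i=m_i-\mu_i$ and $z_i=(w_i,u_i)$. For $t\in(t_{i-1},t_i]$, put $w(t)=X_t-\mu_{i-1}$. By (3.1),
$$\nabla w_i=x_i-g_iu_{i-1},\qquad\nabla u_i=g_i(w_{i-1}-2u_{i-1}+x_i+\epsilon_i).\tag{6.1}$$
We have $q_i=(w_{i-1}+x_i+\epsilon_i)^2-(w_i+\epsilon_i)^2$. Itô's formula therefore gives the exact identity
$$q_i=v_i+\nabla M_i-\nabla(w^2)_i,\qquad\nabla M_i=2\int_{t_{i-1}}^{t_i}w(t)dX_t+2g_iu_{i-1}\epsilon_i,\qquad M_{n_0}=0.\tag{6.2}$$
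Since the gains are predictable, $M$ is a martingale.

With $e_i=w_i-u_i$, the system (6.1) is triangular:
$$e_i=(1-g_i)(e_{i-1}+x_i)-g_i\epsilon_i,\qquad w_i=(1-g_i)w_{i-1}+x_i+g_ie_{i-1}.$$
As $\|z_{n_0}\|_4\le C\delta^{1/2}$, Lemma 1 and Burkholder's inequality give
$$z_i=O_{L^4}(\delta^{1/2}),\qquad M^{(j)}=O_{L^4}\big((\delta\Delta_B)^{1/2}\big).\tag{6.3}$$

On block $j$ the gain is constant and known at $T_{j-1}$. Solving the linear system, and applying Lemma 1 conditionally, we get for $n_{j-1}\le i\le n_j$
$$|E_{(j)}z_i|\le Ce^{-\lambda_j\delta(i-n_{j-1})/2}|z_{n_{j-1}}|,\qquad E_{(j)}|z_i-E_{(j)}z_i|^4\le C\delta^2(\lambda_j^2+\lambda_j^{-2}).\tag{6.4}$$
In particular,
$$L^{-1}\sum_{i\in I_j}\|E_{(j)}z_{i-1}\|_2\lesssim\delta^{5/6}.\tag{6.5}$$

For $j\ge1$, write $\hat c_j=\sum_{l\le j}\omega_{jl}Q_l/\Delta_B$. The weights sum to one. Since $\omega_{j-1}(1-\omega_j)\le\omega_j$, they satisfy $\omega_{jl}\le\omega_j$, and hence $\sum_l\omega_{jl}^2\le\omega_j$. Define
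$$\bar c_j=\sum_l\frac{\omega_{jl}}{\Delta_B}\int_{T_{l-1}}^{T_l}c_tdt,\qquad s_j=a\lambda_j,\qquad s(t)=s_j\ \text{ for }t\in(T_{j-1},T_j].$$

**Lemma 2.** *For $j\ge1$,*
$$\hat c_j=\bar c_j+O_{L^2}(\delta^{1/6}),\qquad s_{j+1}^2=\hat c_j+O_{L^2}(\delta^{1/3}),\qquad P\big(s_{j+1}\notin[\underline\sigma/2,2K]\big)\lesssim\delta^{2/3}.$$
*Moreover, for every real $p$,*
$$Es_j^p\le C_p,\qquad L^{-1}\sum_{i\in I_j}E|z_{i-1}|^4\le C\delta^2,\qquad E(M^{(j)})^2\le C\delta\Delta_B.\tag{6.6}$$

*Proof.* By (6.2) and (6.3),
$$\frac{Q_j}{\Delta_B}=\frac1{\Delta_B}\int_{T_{j-1}}^{T_j}c_tdt+\frac{M^{(j)}}{\Delta_B}+O_{L^2}(\delta^{1/3}).\tag{6.7}$$
So $\hat c_j=\bar c_j+A_j+R_j$, where $A_j=\sum_l\omega_{jl}M^{(l)}/\Delta_B=O_{L^4}(\delta^{1/6})$ and $R_j=O_{L^2}(\delta^{1/3})$.

Since $\bar c_j\in[\underline\sigma^2,K^2]$, the projection acts on $\hat c_j$ only if $|A_j+R_j|>\underline\sigma^2/2$. Hence $|[\hat c_j]-\hat c_j|\le C(A_j^2+|R_j|)$. Also $\|\hat a^2-a^2\|_2\le C\delta^{1/2}$. The first two claims follow, and the third follows by Markov's inequality.

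The variables $s_j^{\pm1}$ are bounded by $C\log n$, so their moments are bounded. For $j=1$ this uses only the estimate on $\hat a^2$. The second bound in (6.6) now follows from (6.3) and (6.4). The third follows by Cauchy–Schwarz from
$$E_{i-1}(\nabla M_i)^2=4E_{i-1}\int_{t_{i-1}}^{t_i}w(t)^2c_tdt+4\Delta s(t_i)^2u_{i-1}^2.\qquad∎\tag{6.8}$$

To evaluate sums of (6.8), introduce
$$P_{1,i}=5w_i^2-4w_iu_i+u_i^2,\qquad P_{2,i}=w_i^2+u_i^2,\qquad\bar v_i=E_{i-1}v_i.$$
Expanding with (6.1) gives
$$E_{i-1}\nabla P_{1,i}=-4g_iw_{i-1}^2+5\bar v_i+a^2g_i^2+O_{L^2}(\delta^3),$$
$$E_{i-1}\nabla P_{2,i}=-4g_iu_{i-1}^2+\bar v_i+a^2g_i^2+O_{L^2}(\delta^3).$$
Let $\zeta$ be $\mathcal F_{t_{i-1}}$-measurable with $|\zeta|\lesssim1$, and write $s=s(t_i)$. Then
$$4\Delta(\zeta w_{i-1}^2+s^2u_{i-1}^2)=a\delta\Big\{\frac\zeta s(5\bar v_i+s^2\Delta)+s(\bar v_i+s^2\Delta)-E_{i-1}\Big[\frac\zeta s\nabla P_{1,i}+s\nabla P_{2,i}\Big]\Big\}+O_{L^2}(\delta^4).\tag{6.9}$$

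**Lemma 3.** *Let $\kappa_n^2=E\int_{T_0}^T(s(t)^2-c_t)^2dt$. Then*
$$\sum_jE\big|\delta^{-1}E_{(j)}(M^{(j)})^2-8as_j^3\Delta_B\big|\le C\kappa_n+o(1).$$

*Proof.* In (6.8), replace $w(t)$ by $w_{i-1}$ and then $c_t$ by $s_j^2$. By (6.6), the total error in $L^1$ is at most $\delta(C\kappa_n+o(1))$.

Now apply (6.9) with $\zeta=s_j^2$. The terms in $P_1$ and $P_2$ telescope on each block and contribute $\lesssim B\delta^2=o(\delta)$ in total. What remains on block $j$ is $a\delta E_{(j)}\int_{T_{j-1}}^{T_j}(6s_jc_t+2s_j^3)dt$. Replacing $c_t$ by $s_j^2$ once more costs at most $C\delta\kappa_n$ in total. ∎

### 6.3 Proof of Theorem 1

Fix a path of $c$ and a Lebesgue point $t>0$ of that path, lying in block $j+1$. Up to a weight tending to zero, $\bar c_j$ averages $c$ against a kernel bounded by $C\delta^{-1/2}\exp(-|t-t'|/(C\delta^{1/2}))$. Hence $\bar c_j\to c_t$. Dominated convergence and Lemma 2 give $\kappa_n\to0$. With (6.6), this proves the consistency of $\widehat{AVAR}$.

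By (6.2), $\widehat{IV}_\theta-IV=M_n+O_{L^2}(\delta)$. Put $\xi_j=\delta^{-1/2}M^{(j)}$. Lemma 3 and (6.3) give
$$\sum_jE_{(j)}\xi_j^2\overset{P}{\to}\mathcal V:=8a\int_0^T\sigma_t^3dt,\qquad\sum_jE(|\xi_j|^3+\xi_j^4)\to0.$$

Let $\Xi$ be a bounded martingale of the original filtration. Then $d\langle X,\Xi\rangle_t=y_tdt$ with $E\int y_t^2dt<\infty$. We claim that
$$\sum_jE\big|E_{(j)}[\xi_j\Xi^{(j)}]\big|=2\delta^{-1/2}\sum_jE\Big|E_{(j)}\int_{T_{j-1}}^{T_j}w(t)y_tdt\Big|\to0.\tag{6.10}$$
By (6.6), the middle expression is at most $C(E\int y_t^2dt)^{1/2}$. So it suffices to consider bounded elementary processes $y$. Such a process is constant and known at $T_{j-1}$ on all but a fixed number of blocks, and (6.5) applies.

We finish with the usual argument for stable convergence (Jacod, 1997). Stop the array before $\sum_jE_{(j)}\xi_j^2$ exceeds $8aTK^3+1$. This changes it with probability tending to zero. For real $x$, the process
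$$\mathcal E_j=\exp\sum_{l\le j}\big(\mathrm ix\xi_l+\tfrac12x^2E_{(l)}\xi_l^2\big)$$
is then bounded. It satisfies $\mathcal E_j-\mathcal E_{j-1}=\mathcal E_{j-1}(\mathrm ix\xi_j+R_j)$, with $|R_j|\le C(\xi_j^2+E_{(j)}\xi_j^2)$ and $|E_{(j)}R_j|\le CE_{(j)}|\xi_j|^3$. By (6.10) and Cauchy–Schwarz,
$$E[\Xi_T\mathcal E_B]-E\Xi_T=\sum_jE\big[\mathcal E_{j-1}\{\Xi_{T_{j-1}}R_j+\Xi^{(j)}(\mathrm ix\xi_j+R_j)\}\big]\to0.$$
Replacing $\Xi_T$ by $\Xi_Te^{-x^2\mathcal V/2}$ shows that $\sum_j\xi_j\to\mathcal{MN}(0,\mathcal V)$ stably. Since $n^{1/4}=T^{1/4}\delta^{-1/2}$, the theorem follows. ∎

### 6.4 Proof of Theorem 2

By Itô's formula, $dc_t=b_t'dt+dY_t$, where $\|b_t'\|_2\le C$ and $Y$ is a martingale with $d\langle Y\rangle_t\le Cdt$. Moreover, $d\langle Y,X\rangle_t=\varrho_tdt$ with $\varrho=2c\tilde\sigma$. Both $c$ and $\varrho$ are bounded and $1/2$-Hölder in $L^2$. If $\sigma$ is continuous, then $d\langle Y\rangle_t=4c_t\gamma_t^2dt$.

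**Step 1: the tracking error.** Define $D_0=0$ and
$$D_j=(1-\omega_j)D_{j-1}+\omega_jM^{(j)}/\Delta_B-(1-\omega_j)Y^{(j)}.$$
By (3.3) and (6.7), $\hat c_j-c_{T_j}$ obeys the same recursion with an extra input $\omega_jO_{L^2}(\delta^{1/3})$. Here we used $\Delta_B\le C\omega_j\delta^{1/2}$ for the drift of $c$. The initial value plays no role because $\omega_1=1$. With Lemma 2, we obtain for $j\ge1$ and $t\in(T_j,T_{j+1}]$
$$s(t)^2-c_t=D_j+O_{L^2}(\delta^{1/3}).\tag{6.11}$$

Since $\Delta_B\asymp\omega^2\delta^{1/3}$, (6.6) shows that the $j$th martingale input of $D$ has second moment at most $C\omega_j^2\delta^{1/3}$. Using $\sum_l\omega_{jl}^2\le\omega_j$, we get
$$ED_j^2\le C\delta^{1/3}\omega_j,\qquad\text{where}\quad\Delta_B\sum_j\omega_j\le C\delta^{1/6}.\tag{6.12}$$
The first block contributes $\lesssim\delta^{2/3}$ to $\kappa_n^2$. Hence $\kappa_n^2\le C\delta^{1/2}$.

Next, $\hat c_j-\hat c_{j-1}=\omega_j(Q_j/\Delta_B-\hat c_{j-1})=\omega_jO_{L^2}(\delta^{1/6})$ for $j\ge2$. Therefore
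$$\sum_j\|s_{j+1}-s_j\|_2\lesssim\delta^{-1/3}.\tag{6.13}$$

**Step 2: the variance of $M_n$.** Write $c_i=c_{t_i}$ in this step. By (6.8),
$$E_{i-1}(\nabla M_i)^2=4\Delta\big(c_{i-1}w_{i-1}^2+s(t_i)^2u_{i-1}^2\big)+O_{L^1}(\delta^4).$$
Apply (6.9) with $\zeta=c_{i-1}$, and use $\bar v_i=\Delta c_{i-1}+O_{L^2}(\delta^3)$. Up to an error $\lesssim\delta^2$, this gives
$$EM_n^2=a\delta E\int_{T_0}^TV(s(t),\sigma_t)dt-a\delta E[\Pi_1-\Pi_2],$$
where
$$\Pi_1=\sum_i\Big(\frac{\nabla(cP_1)_i}{s(t_i)}+s(t_i)\nabla P_{2,i}\Big),\qquad\Pi_2=\sum_i\frac{P_{1,i}\nabla c_i}{s(t_i)}.$$
Summation by parts, (6.3) and (6.13) give $E|\Pi_1|\lesssim\delta^{2/3}$.

For $\Pi_2$, expand
$$P_{1,i}=P_{1,i-1}+(10w_{i-1}-4u_{i-1})x_i+(2u_{i-1}-4w_{i-1})g_i\epsilon_i+O_{L^2}(\delta^2).$$
The first and last terms contribute $\lesssim n\delta^3\asymp\delta$ to $E\Pi_2$, because $\|E_{i-1}\nabla c_i\|_2\le C\delta^2$ and $\|\nabla c_i\|_2\le C\delta$. The term in $\epsilon_i$ contributes zero, because $c_{t_i}=c_{t_i-}$ almost surely. For the term in $x_i$, we have on block $j$
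$$E_{i-1}[x_i\nabla c_i]=\Delta\big(\varrho_{T_{j-1}}+O_{L^2}(\delta^{1/3})\big),$$
so its contribution is $\lesssim\delta^{5/6}$ by (6.3) and (6.5).

By (2.1) and $T_0\le C\delta$, we conclude that
$$EM_n^2=8a\delta E\int_0^T\sigma_t^3dt+a\delta\mathcal X_n+o(\delta^{3/2}),\qquad\mathcal X_n=E\int_{T_0}^T(s(t)^2-c_t)^2\Phi(s(t),\sigma_t)dt.\tag{6.14}$$

**Step 3: end effects.** By (6.2),
$$\widehat{IV}_\theta-IV=M_n+\Big(w_{n_0}^2-\int_0^{T_0}c_tdt\Big)+H,\qquad H=\tfrac32\hat a^2g_n-w_n^2.$$
The last two terms are $O_{L^2}(\delta)$, and the middle one is orthogonal to $M_n$.

Put $g=g_n$. Solving (6.1) on the last block gives, up to a negligible term,
$$w_n=\sum_{l=0}^{L-1}\big\{(1+lg)(1-g)^lx_{n-l}-lg^2(1-g)^{l-1}\epsilon_{n-l}\big\}.$$
The two sums of squared coefficients are $5/(4g)$ and $g/4$, up to factors $1+O(g)$. By (6.11) and (6.12), $E_{(B)}v_i=a^2g^2+\Delta\,O_{L^2}(\delta^{1/6})$ on that block. Hence $E_{(B)}H=O_{L^2}(\delta^{7/6})$, and
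$$|E[M_nH]|\le\|M_{n_{B-1}}\|_2\|E_{(B)}H\|_2+\|M^{(B)}\|_2\|H\|_2\lesssim\delta^{5/3}.$$
Thus $E(\widehat{IV}_\theta-IV)^2=EM_n^2+o(\delta^{3/2})$.

Since $\Phi\le5/s$, Lemma 2 gives $0\le\mathcal X_n\le C\kappa_n^2+o(\delta^{1/2})\le C\delta^{1/2}$. With (6.14), this proves (a).

**Step 4: the constant.** Let $\sigma$ be continuous. Then $\|Y^{(j)}\|_4\le C\Delta_B^{1/2}$, and so $D_j=O_{L^4}(\delta^{1/6}\omega_j^{1/2})$. On block $j+1$ we have $\Phi(s(t),\sigma_t)=2/\sigma_{T_j}+O_{L^2}(\delta^{1/6})$. By (6.11) and (6.12),
$$\mathcal X_n=2\Delta_B\sum_{j>1/\omega}y_j+o(\delta^{1/2}),\qquad y_j=E[D_j^2/\sigma_{T_j}].$$

For $j>1/\omega$, replacing $\sigma_{T_j}$ by $\sigma_{T_{j-1}}$ in $y_j$ costs $\lesssim\delta^{5/6}=o(1/B)$. Therefore
$$y_j=(1-\omega)^2y_{j-1}+E\Big[\sigma_{T_{j-1}}^{-1}\big(\theta\delta^{-1/2}M^{(j)}-(1-\omega)Y^{(j)}\big)^2\Big]+o(1/B).$$
Sum this over $j$. Lemma 3 evaluates the terms in $(M^{(j)})^2$, and $\langle Y\rangle$ gives those in $(Y^{(j)})^2$. For the cross terms, use $E_{(j)}[M^{(j)}Y^{(j)}]=2E_{(j)}\int_{T_{j-1}}^{T_j}w(t)\varrho_tdt$. By (6.5) and the regularity of $\varrho$, their total is $\lesssim\delta^{-1/2}\delta^{5/6}\to0$. We obtain
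$$(2\omega-\omega^2)\sum_{j>1/\omega}y_j=E\int_0^T(8a\theta^2\sigma_t^2+4\sigma_t\gamma_t^2)dt+o(1).$$
Since $\Delta_B/\omega=\delta^{1/2}/\theta$, substitution in (6.14) proves (b). ∎

### 6.5 Proof of Theorem 3

By Theorem 2(b), uniformly over $\mathcal P_n^c(K)$,
$$\Delta^{-1/4}\mathcal L_n(\widehat{IV}_\theta,P)\le\frac{a\theta}{\underline\sigma}+\frac{\Gamma^2}{2\theta\underline\sigma^2}+o(1).$$
Taking $\theta=\theta_*$ proves (a), and hence the upper bound in (b).

For the lower bounds, divide prices by $a$, so that $a=1$. By a diagonal argument, it suffices to prove them along every sequence $K_n\to\infty$ with $K_n\le\log n$. We construct a single model in $\mathcal P_n^c(K_n)$ in which every estimator has the required loss.

**Step 1: the model.** Put $r=K_n^{-1/3}$, $h=\delta^{1/2}$ and $k_*=\underline\sigma\delta$. Fix a compactly supported $C^1$ function $f$ with $f(0)=1$. Constants may depend on $f$. Let
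$$f_j(t)=f\big((t-T_j)/h\big),\qquad\varphi_j=f_j'+r^{-4}f_j.$$
Sums over $j$ below are restricted to those $j$ for which $f_j$ is supported in $[T_1,T_{B-1}]$. There are $B(1+o(1))$ of them.

We first define a statistic for each block. Run (3.1) from index $0$, with constant gain $k_*$ and both starting values $k_*Z_0$, and call the result $(m^*,\mu^*)$. Let $u^*=m^*-\mu^*$ and $\bar u_i^*=(1-k_*)\bar u_{i-1}^*+k_*u_{i-1}^*$, with $\bar u_0^*=0$. Set
$$\xi_i^j=\bar u_i^*\,\min\{1,\delta(i-n_{j-1}),\delta(n_j-i)\}_+,\qquad G_j=\frac4{\underline\sigma}\sum_{i\in I_j}Z_i\nabla\xi_i^j.$$

Take the following independent ingredients:

- Brownian motions $W$ and $\tilde W$, and standard Gaussian noise;
- $X_0\sim\mathcal N(0,k_*/(1-k_*))$;
- a variable $\tau$ with density $\pi_1(x)=(2/r)\sin^2(\pi x/r)$ on $(0,r)$;
- a variable $\vartheta$ with density $\pi_2(x)=2r\sin^2(\pi rx)$ on $(0,1/r)$.

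The Fisher informations of $\pi_1$ and $\pi_2$ are $4\pi^2r^{-2}$ and $4\pi^2r^2$. Define a function $\Sigma$ by
$$\frac1{\Sigma(\tau,\eta)}=\frac1{\underline\sigma+r+r\tanh(\eta/r)}-\tau.$$
It satisfies
$$\underline\sigma\le\Sigma\le\underline\sigma+Cr,\qquad\partial_\tau\Sigma=\Sigma^2,\qquad\partial_\eta\Sigma=\frac{1+O(r)}{\cosh^2(\eta/r)},\qquad|\partial_\eta^2\Sigma|\le C/r.$$
Let $\bar\gamma=\Gamma/\sup\partial_\eta\Sigma$, so that $\bar\gamma\to\Gamma$. The volatility is $\sigma_t=\Sigma(\tau,\eta_t)$, where $\eta_0=0$ and
$$d\eta_t=(-r^{-4}\eta_t+\vartheta\beta_t)dt+\bar\gamma\,d\tilde W_t,\qquad\beta_t=\delta^{-1/4}\sum_jG_j\varphi_j(t)1_{\{t>T_{j+1}\}}.\tag{6.15}$$
The drift uses only data that are at least one block old, so the model is well defined recursively.

**Step 2: the Kalman filter.** From now on, conditional expectations refer to $\mathcal H_i=\sigma(\tau,\vartheta,\tilde W,Z_0,\dots,Z_i)$. This filtration contains the whole path of $\tilde W$ from the start. The path of $\eta$ up to $t_{i+L}$ is $\mathcal H_i$-measurable.

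By induction, $X_{t_i}$ given $\mathcal H_i$ is $\mathcal N(m_i,k_i)$, where $k_0=k_*$, $m_0=k_*Z_0$ and
$$k_i=\frac{k_{i-1}+v_i}{1+k_{i-1}+v_i},\qquad m_i=m_{i-1}+k_i\nu_i,\qquad\nu_i=Z_i-m_{i-1}.\tag{6.16}$$
The variables $\zeta_i=(1-k_i)^{1/2}\nu_i$ are standard normal and independent of $\mathcal H_{i-1}$. The map defining $k_i$ is increasing in both arguments, and its fixed point is asymptotic to $v_i^{1/2}$. Hence $k_i=k_*(1+o(1))$, uniformly in $i$ and in the outcome.

Let $\mu$, $u$ and $q$ now be computed from (3.1) and (3.2) with $g_i=k_i$ and $\mu_0=m_0$. We call $\mathcal T=\sum_{i=1}^nq_i$ the *oracle*. It is a function of $Z$ and $v=(v_1,\dots,v_n)$.

For any predictable $\xi$ with $\xi_0=0$, summation by parts gives
$$\sum_{i=1}^nZ_i\nabla\xi_i=\sum_{i=1}^n(\nabla\xi_i-k_i\xi_i)\nu_i+\xi_nm_n.\tag{6.17}$$
In particular, $E_{(j)}G_j=0$.

Write $o_*(y)$ for a variable whose $L^p$ norm is $o(y)$ for every $p$, and $O_*(y)$ for one that is $O_{L^p}(y)$ for every $p$. Define, starting from zero,
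$$U_i=(1-k_*)U_{i-1}+k_*\zeta_i,\qquad\bar U_i=(1-k_*)\bar U_{i-1}+k_*U_{i-1}.$$
The difference $m-m^*$ has contraction factor $1-k_*$ and input $(k_i-k_*)\nu_i$. Successive applications of Lemma 1 show that $m-m^*$, $u-U$, $u^*-U$ and $\bar u^*-\bar U$ are all $o_*(\delta^{1/2})$.

By (6.17), the coefficient of $\nu_i$ in $G_j$ is therefore
$$4\delta(U_{i-1}-2\bar U_{i-1})+o_*(\delta^{3/2}).\tag{6.18}$$
The exceptions are $O(1/\delta)=o(L)$ indices near the ends of $I_j$, where its $L^p$ norm is at most $C_p\delta^{3/2}$.

As $i\delta\to\infty$, both $U_i$ and $U_i-2\bar U_i$ have variance asymptotic to $k_*/2$, because $\int_0^\infty e^{-2x}dx=\int_0^\infty(1-2x)^2e^{-2x}dx=1/2$. Their dependence on earlier blocks decays exponentially. Consequently,
$$E_{(j)}G_j^2=8\underline\sigma\delta\Delta_B(1+o_*(1)),\qquad\|G_j\|_p\le C_p(\delta\Delta_B)^{1/2}.\tag{6.19}$$

Burkholder's inequality now gives $\|\beta_t\|_p\le C_p$, and (6.15) gives $\|\eta_t\|_p\le C_pr^2$. Thus $\partial_\eta\Sigma(\tau,\eta_t)=1+o_*(1)$, and the drift of $\sigma$ has $L^p$ norm at most $C_pr^{-2}=o(K_n)$. Its diffusion coefficient is at most $\Gamma$, and $\tilde\sigma=0$. So, with its natural filtration, the model belongs to $\mathcal P_n^c(K_n)$ for large $n$.

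**Step 3: scores.** Given $(\tau,\vartheta,\tilde W)$, the log-density of $Z$ is $\frac12\sum_i\{\log(1-k_i)-(1-k_i)\nu_i^2\}$, up to a term free of parameters. A dot denotes differentiation in a direction $\dot v$, with $Z$ fixed. We have
$$\dot k_i=(1-k_i)^2(\dot k_{i-1}+\dot v_i),\qquad\dot m_i=(1-k_i)\dot m_{i-1}+\dot k_i\nu_i,$$
$$\dot\mu_i=(1-k_i)\dot\mu_{i-1}+\dot k_iu_{i-1}+k_i\dot m_{i-1}.\tag{6.20}$$
The score is $\sum_iS_i$, where
$$S_i=(1-k_i)\dot m_{i-1}\nu_i+\frac{\dot k_i(\zeta_i^2-1)}{2(1-k_i)}.$$
If $\dot v_1,\dots,\dot v_i$ are $\mathcal H_{i-1}$-measurable, then
$$E_{i-1}S_i=0,\qquad E_{i-1}S_i^2=(1-k_i)\dot m_{i-1}^2+\frac{\dot k_i^2}{2(1-k_i)^2}.\tag{6.21}$$

Since $IV$ is bounded, we may assume that the estimator $\hat\psi$ is bounded. For fixed $n$, the vector $v$ lies in a compact subset of $(0,\infty)^n$. The density of $Z$ thus has uniformly Gaussian tails, while the scores and the derivatives of $\mathcal T$ grow polynomially in $Z$. This justifies the integrations by parts below.

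**Step 4: the excess risk dominates the distance to the oracle.** In this step the dot is $\partial_\tau$, so that $\dot v_i=2\int_{t_{i-1}}^{t_i}\sigma_t^3dt$. Let $S=\sum_iS_i+(\pi_1'/\pi_1)(\tau)$. Integration by parts in $\tau$ gives $E[(\hat\psi-IV)S]=2E\int_0^T\sigma_t^3dt$. Hence
$$E(\hat\psi-IV)^2=E(\hat\psi-IV-4\delta S)^2+16\delta E\int_0^T\sigma_t^3dt-16\delta^2ES^2.\tag{6.22}$$

We need $ES^2$ beyond first order. Let $\ell_i=k_i/\delta$ and $d_i=\dot k_i/\delta$, and define
$$y_i=(1-k_i)^2y_{i-1}+\delta d_i^2/(1-k_i),\qquad y_0=0.$$
The sequence $\dot m_i^2-\delta y_i$ has contraction factor $(1-k_i)^2$ and a martingale input. The gains are known $L$ steps ahead. Conditioning on $\mathcal H_{i-L}$ therefore shows that $E\dot m_i^2-\delta Ey_i$ is negligible for $i\ge L$.

The vector $\alpha_i=(\ell_i,d_i,y_i)$ is bounded, and its coordinates are bounded away from zero for $i\ge L$. By (6.16) and (6.20),
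$$\nabla\alpha_i=\delta F(\alpha_{i-1},\sigma_{t_{i-1}})+O_*(\delta^2),\qquad F(\alpha,\sigma)=(\sigma^2-\ell^2,\ 2\sigma^3-2\ell d,\ d^2-2\ell y).$$
The equilibrium of $F$ is $\alpha^*(\sigma)=(\sigma,\sigma^2,\sigma^3/2)$. Over $L$ steps the volatility moves by $O_*(\delta^{1/3})$. Freeze it at $t_{i-L}$, and apply Lemma 1 to the three coordinates in turn, each over a further $L/3$ steps. This gives
$$\alpha_i=\alpha^*(\sigma_{t_i})+O_*(\delta^{1/3}),\qquad i\ge L.\tag{6.23}$$

Consider $\Psi(\alpha)=\frac38\ell^2-\frac12d-\frac38(2y)^{2/3}$. At $\alpha^*(\sigma)$, its gradient times the Jacobian of $F$ is
$$\Big(\frac{3\sigma}4,\ -\frac12,\ -\frac1{2\sigma}\Big)\begin{pmatrix}-2\sigma&0&0\\-2\sigma^2&-2\sigma&0\\-\sigma^3&2\sigma^2&-2\sigma\end{pmatrix}=(0,0,1).$$
Taylor's formula and (6.23) then yield, for $i>L$,
$$\Psi(\alpha_i)-\Psi(\alpha_{i-1})=\delta\big(y_{i-1}-\sigma_{t_{i-1}}^3/2\big)+O_*(\delta^{5/3}).$$
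The left side telescopes. The first $L$ indices contribute at most $CL\delta\le C\delta^{-1/3}$ to $ES^2$. By (6.21),
$$\Big|ES^2-\frac1{2\delta}E\int_0^T\sigma_t^3dt\Big|\lesssim\delta^{-1/3}.\tag{6.24}$$

Next we compare $IV+4\delta S$ with the oracle. We have $u_i=(1-k_i)u_{i-1}+k_i\nu_i$, and direct expansion gives
$$q_i=2k_i(2-k_i)u_{i-1}\nu_i+k_i^2\nu_i^2-\nabla(u^2)_i.$$
By (6.16), $E_{i-1}[k_i^2\nu_i^2]=v_i-\nabla k_i$. It follows that
$$\mathcal T-IV=4\sum_ik_iu_{i-1}\nu_i+O_{L^2}(\delta),\qquad4\delta S=4\sum_i\delta\dot m_{i-1}\nu_i+O_{L^2}(\delta).$$

Fix $i\ge2L$. On the preceding $L$ steps, $\dot m-\sigma_{t_{i-L}}u$ has martingale input $(\dot k-\sigma_{t_{i-L}}k)\nu=O_*(\delta^{4/3})$, by (6.23). Lemma 1 and (6.23) give $\delta\dot m_i-k_{i+1}u_i=O_*(\delta^{11/6})$. For $i<2L$ this difference is $O_*(\delta^{3/2})$. Hence
$$\|\mathcal T-IV-4\delta S\|_2\lesssim\delta^{5/6}=o(\delta^{3/4}).$$
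Combining this with (6.22) and (6.24), we obtain, uniformly in $\hat\psi$,
$$E(\hat\psi-IV)^2-8\delta E\int_0^T\sigma_t^3dt\ \ge\ \big(\|\hat\psi-\mathcal T\|_2-o(\delta^{3/4})\big)_+^2-o(\delta^{3/2}).\tag{6.25}$$

**Step 5: local perturbations of the volatility.** Now the dot is the derivative when $\eta$ moves in a direction $\phi$, with $\tau$ and $Z$ fixed. Write $\dot{\mathcal T}[\phi]$ for the derivative of the oracle, and $\mathcal S_l[\phi]=\sum_{i\in I_l}S_i$ for the score of block $l$. Both are linear in $\phi$. We need three facts.

First, suppose that $\phi$ is $\mathcal H_{n_{l-2}}$-measurable, with $\|\phi(t)\|_p+h\|\phi'(t)\|_p\le C_p$ for all $t$ and $p$. Then, for $n_{l-1}\le i\le n_l$,
$$\dot k_i=\delta\phi(t_i)+o_*(\delta),\qquad\dot m_i=\frac{\phi(t_i)U_i}{\underline\sigma}+o_*(\delta^{1/2}),\qquad\dot\mu_i=\frac{2\phi(t_i)\bar U_i}{\underline\sigma}+o_*(\delta^{1/2}).\tag{6.26}$$
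Indeed, $\dot v_i=2\underline\sigma\Delta\phi(t_i)+o_*(\Delta)$. Subtract the main terms in (6.26) from the three recursions (6.20), in turn. The first difference has input $o_*(\delta^2)$. The second has martingale input $o_*(\delta)$ and a further input $o_*(\delta^{3/2})$. The third has input $o_*(\delta^{3/2})$. Lemma 1, started at successive thirds of block $l-1$, proves (6.26).

Second, if $\phi$ is $\mathcal H_{n_{j-1}}$-measurable, then
$$E_{(j)}\big[G_j\mathcal S_j[\phi]\big]=0.\tag{6.27}$$
To see this, note that $v_i$ and $\dot v_i$ are $\mathcal H_{n_{j-1}}$-measurable for $i\le n_j$, so they may be treated as deterministic. By (6.17), $G_j$ has conditional mean zero given $Z_0,\dots,Z_{n_{j-1}}$ for *every* deterministic $v$. Differentiating this identity in the direction $\dot v$ gives (6.27).

Third, differentiating (3.2) and using (6.17) gives
$$\dot{\mathcal T}[f_j]=2\sum_i(\nabla\dot\mu_i-k_i\dot\mu_i)\nu_i+2\dot\mu_nu_n.$$
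The last term is negligible, because $f_j$ vanishes on the last block. On block $j$ we have $f_j=1+o(1)$. By (6.20) and (6.26), the coefficient of $\nu_i$ there is again (6.18). As in (6.19), it follows that
$$\sum_jE\big[G_j\dot{\mathcal T}[f_j]\big]=8\underline\sigma T\delta(1+o(1)).\tag{6.28}$$

**Step 6: no estimator is close to the oracle.** Keep $Z$ fixed. By (6.15), shifting $\tilde W$ in the direction $\bar\gamma^{-1}\int_0^{\cdot\wedge T_{j+1}}\varphi_j$ moves $\eta$ in the direction
$$f_j^-(t)=\int_0^te^{-(t-t')/r^4}\varphi_j(t')1_{\{t'\le T_{j+1}\}}dt'.$$
The operator $\delta^{1/4}\partial_\vartheta$ moves $\eta$ in the direction $\sum_jG_j(f_j-f_j^-)$.

Apply Gaussian integration by parts to each shift, with weight $G_j$, which depends on $Z$ only. Integrate by parts in $\vartheta$, and add the resulting identities. The directions add up to $\sum_jG_jf_j$, so
$$E\big[(\hat\psi-\mathcal T)\mathcal W\big]=\sum_jE\big[G_j\dot{\mathcal T}[f_j]\big],\tag{6.29}$$
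where
$$\mathcal W=\delta^{1/4}\frac{\pi_2'}{\pi_2}(\vartheta)+\sum_jG_j\Big(\sum_l\mathcal S_l[f_j]-J_j\Big),\qquad J_j=\frac1{\bar\gamma}\int_0^{T_{j+1}}\varphi_jd\tilde W.$$

We bound $E\mathcal W^2$. The first term of $\mathcal W$ has second moment $4\pi^2r^2h=o(h)$. The terms with $l=j$ form a martingale, by (6.27), and so do those with $l=j+1$. By (6.19) and (6.26), each of these martingales has second moment at most $CB\cdot\delta\Delta_B\cdot L\delta\le C\delta^{2/3}=o(h)$. The rest of $\mathcal W$ is $\mathcal W_1+\mathcal W_2$, where
$$\mathcal W_1=\sum_jG_j\Upsilon_j,\quad\Upsilon_j=\sum_{l<j}\mathcal S_l[f_j]-J_j,\qquad\mathcal W_2=\sum_l\mathcal S_l[\phi_l],\quad\phi_l=\sum_{j\le l-2}G_jf_j.$$
Both are sums of martingale differences over blocks. They are orthogonal by (6.27).

The variable $J_j$ is $\mathcal H_0$-measurable, hence orthogonal to the scores. Only $O(h/\Delta)$ terms $S_i$ in $\Upsilon_j$ are nonzero. By (6.21), (6.26) and $EU_i^2\sim k_*/2$, we get $\|\Upsilon_j\|_4^2\le C/h$ and
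$$hE\Upsilon_j^2=\int_{-\infty}^0\Big(\frac{f^2}{2\underline\sigma}+\frac{f'^2}{\Gamma^2}\Big)+o(1).$$
With (6.19) and $\delta=h^2$, this gives
$$E\mathcal W_1^2=8\underline\sigma Th\Big\{\int_{-\infty}^0\Big(\frac{f^2}{2\underline\sigma}+\frac{f'^2}{\Gamma^2}\Big)+o(1)\Big\}.$$

By Burkholder's inequality, (6.26) applies to $\phi_l/(\delta h)^{1/2}$. For $i\in I_l$, (6.19) gives $E\phi_l(t_i)^2\le8\underline\sigma\delta h(\int_0^\infty f^2+o(1))$. Also, $U_{i-1}$ is independent of $\mathcal H_{n_{l-2}}$ up to a negligible term. By (6.21),
$$E\mathcal W_2^2\le8\underline\sigma Th\Big\{\int_0^\infty\frac{f^2}{2\underline\sigma}+o(1)\Big\}.$$

Therefore $E\mathcal W^2\le8\underline\sigma Th(\mathcal I(f)+o(1))$, where
$$\mathcal I(f)=\frac1{2\underline\sigma}\int_{-\infty}^\infty f^2+\frac1{\Gamma^2}\int_{-\infty}^0f'^2.$$
Cauchy–Schwarz in (6.29), together with (6.28), gives
$$\|\hat\psi-\mathcal T\|_2^2\ge\frac{8\underline\sigma T\delta^{3/2}}{\mathcal I(f)}(1+o(1)).$$
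Insert this in (6.25), and use $E\int_0^T\sigma_t^3dt\to T\underline\sigma^3$. We obtain
$$\liminf_{n\to\infty}\ \Delta^{-1/4}\mathcal L_n^*(\mathcal P_n^c(K_n))\ge\frac1{\underline\sigma^2\,\mathcal I(f)}.$$

Finally, let $f$ approach $e^{\theta_*x}$ in $H^1(-\infty,0)$ and zero in $L^2(0,\infty)$. Then $\mathcal I(f)\to1/(\Gamma\sqrt{2\underline\sigma})$, and the right side tends to $\sqrt2\,\Gamma\underline\sigma^{-3/2}=C_*$. This proves (b).

For (c), set $\vartheta=0$, so that the model belongs to $\mathcal P_n^0(K_n)$. Use the full shifts $\bar\gamma^{-1}\int_0^\cdot\varphi_j$, which move $\eta$ in the directions $f_j$. Then $J_j=\bar\gamma^{-1}\int_0^T\varphi_jd\tilde W$, and the term in $\pi_2$ disappears. The only other change is that $f'^2$ is integrated over the whole line in $\mathcal I(f)$. Letting $f$ approach $e^{-\theta_*|x|}$ gives twice the previous value of $\mathcal I$, and hence the bound $C_*/2$. ∎
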